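# Toeplitz Least Squares Problems That Are Slow for Every Circulant Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a polynomially conditioned stack of a fixed number of $n$-by-$n$ Toeplitz blocks with continuous generating functions. R. Chan, Nagy and Plemmons proved that if one of these functions has no zeros, then circulant preconditioned conjugate gradients solves $\min\|b-Tx\|_2$ in $O(\log n)$ steps. We show that a single simple zero can destroy this conclusion, whichever circulant is used. There are three complex functions in the Wiener class, one of them $1-e^{\mathrm i\theta}$, such that $T$ has condition number $O(n)$ and, for infinitely many $n$, every circulant preconditioner needs at least $n^c$ steps for some right-hand side. Here $c>0$ is a small absolute constant, arithmetic is exact, and the error need only be reduced by a factor of 3.

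If the entries may depend on $n$, then for all large $\kappa$ and all $n\ge\kappa$ there is a problem of condition number at most $\kappa$ that forces $\kappa^c$ steps in the same sense. Its matrix can be a circulant stacked on a skew-circulant, or a single rectangular Toeplitz matrix. A corresponding bound holds for Hermitian positive definite Toeplitz systems.

**Abbreviated Title.** Lower Bounds for Circulant Preconditioning.

**Key Words.** Least squares, Toeplitz matrix, circulant preconditioner, conjugate gradients, Cauchy matrix, lower bound.

**AMS(MOS) Subject Classifications.** 65F08, 65F10, 15B05

## 1 Introduction

Let $T$ be an $m$-by-$n$ complex matrix of rank $n$, and let $C$ be a nonsingular $n$-by-$n$ matrix. The preconditioned conjugate gradient (PCG) method for

$$\min\|b-Tx\|_2$$

with preconditioner $C$ has the same iterates $x^{(j)}$ as PCG for the matrix $A=T^*T$ with preconditioner $P=C^*C$. It minimizes the error in the norm $\|z\|_A=(z^*Az)^{1/2}$. For Hermitian positive definite $A$ and $P$, we write $N(A,P)$ for the least $j$ such that, in exact arithmetic,

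$$\|x-x^{(j)}\|_A\le\tfrac13\|x-x^{(0)}\|_A$$

for every right-hand side.

Circulant preconditioners for Toeplitz systems go back to Strang [18] and T. Chan [8]. Building on R. Chan and Yeung [6], R. Chan, Nagy and Plemmons [4] treated stacks

$$T=\begin{bmatrix}T_n(f_1)\\ \vdots\\ T_n(f_k)\end{bmatrix},\tag{1}$$

where $k$ is fixed and $T_n(f)=(a_{i-j})$ is the $n$-by-$n$ Toeplitz matrix of Fourier coefficients of a continuous $2\pi$-periodic function $f$. Their circulant gives convergence in $O(\alpha\log n+1)$ steps, provided that the condition number $\kappa(T)$ is $O(n^\alpha)$ and some $f_j$ has no zeros. They also observed fast convergence for a stack all of whose blocks are ill-conditioned [4, Example 3]. This raises the question whether polynomial conditioning alone is enough, perhaps after a better choice of circulant.

There is evidence in favor. Zeros of the generating function can spoil T. Chan's preconditioner, see Tyrtyshnikov [19]. For several classes of functions with zeros, however, other circulants or $\omega$-circulants restore fast convergence, see Potts and Steidl [15], R. Chan, Yip and Ng [7], and R. Chan, Potts and Steidl [5].

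The closest negative results that cover all circulants are those of Serra Capizzano and Tyrtyshnikov [17] and of Noutsos, Serra Capizzano and Vassalos [14]. They concern multilevel matrices, and they exclude proper clustering or spectral equivalence. Such statements do not by themselves bound the number of steps from below, since a spectrum made of a few distant tight clusters can be easy for conjugate gradients. The matrix-vector lower bounds of Dereziński, Epperly and Meyer [9] concern general matrices that are accessible only through products. We know of no earlier polynomial lower bound on the number of steps for polynomially conditioned one-level Toeplitz problems that holds for every circulant.

We answer the question in the negative, in two forms. In both, $c>0$ is an absolute constant.

- For all sufficiently large $\kappa$ and all $n\ge\kappa$, there is a stack $T$ of one circulant and one skew-circulant block with $\kappa(T)\le\kappa$ and $N(T^*T,C^*C)\ge\kappa^c$ for every nonsingular circulant $C$. There is also a single Toeplitz matrix with at most $\kappa n$ rows that has these properties (Theorem 1).
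- There are fixed functions $f_1,f_2$ in the Wiener class such that, with $f_3=1-e^{\mathrm i\theta}$, the stack (1) has $\kappa(T)=O(n)$, and for infinitely many $n$ we have $N(T^*T,C^*C)\ge n^c$ for every nonsingular circulant $C$ (Theorem 2).

The circulant may depend on $T$ in any way and may be arbitrarily ill-conditioned. The slow right-hand side may depend on the circulant. Our value of $c$ is very small, and we have not tried to optimize it.

The proof passes to the Fourier basis, where circulants are diagonal and Toeplitz matrices are Cauchy-like, as in Gohberg, Kailath and Olshevsky [10]. We then need a Cauchy matrix whose singular values cannot be gathered together by any column scaling. We build it from many weakly coupled copies of one small matrix. A deterministic inequality spreads out the singular values within each copy. A volume estimate shows that, for suitable nodes and row weights, no column scaling can align the copies with each other.

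Section 2 contains the deterministic inequality and §3 the volume estimate. In §4 we turn spectral spread into a lower bound for PCG. Theorem 1 is proved in §5, and Theorem 2 is proved in §6, which ends with some remarks.

## 2 Singular Values of Scaled Cauchy Matrices

Throughout, $\ell$ is a sufficiently large integer, $Q=e^\ell$, and $\|\cdot\|$ is the 2-norm. For $s,t>0$ we put

$$G(s,t)=\log\frac{s+t}{|s-t|}=g(|\log s-\log t|),\qquad g(u)=\log\coth\frac u2 .$$

The function $g$ is positive and decreasing, $|g'(u)|\le1/u$, and $\int_0^\infty g=\pi^2/4$.

Given real vectors $x,y,e,d$, we denote the corresponding diagonal matrices by $X,Y,E,D$, and set

$$L=\left(\frac1{y_i-x_j}\right),\qquad K=ELD .$$

Then

$$YK-KX=ed^T.\tag{2}$$

Equations of this kind are known to force decay of singular values, see Beckermann and Townsend [1]. We need instead a separation condition of Carleson type. Its proof uses the elimination step of the generalized Schur algorithm [12].

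**Lemma 1** *Suppose that the $x_j$ are distinct, the $y_i$ are distinct, and all $y_i$ and $-x_j$ lie in $[1,Q]$. Then for all positive $e$ and $d$, the singular values $\sigma_i$ of $K$ are distinct and*

$$\sum_{j\ne i}G(\sigma_i,\sigma_j)\le\frac\ell2\qquad\text{for every } i.$$

**Proof:** The Cauchy matrix $L$ is nonsingular. Let $K=U\Sigma V^T$ be a singular value decomposition, and put $\hat Y=U^TYU$, $\hat X=V^TXV$, $a=U^Te$ and $b=V^Td$. By (2), $\hat Y\Sigma-\Sigma\hat X=ab^T$. Adding the transposed equation, we find that $M=\hat Y-\hat X$ has entries

$$M_{ik}=\frac{a_ib_k+a_kb_i}{\sigma_i+\sigma_k}.\tag{3}$$

The eigenvalues of $M$ lie in $[2,2Q]$.

Consider any positive definite matrix of the form (3), and a pivot $j$. Since $a_jb_j>0$, we may replace $(a,b)$ by $(sa,b/s)$ so that $a_j=b_j$. With $u=(a+b)/\sqrt2$ and $v=(a-b)/\sqrt2$, the numerator in (3) is $u_iu_k-v_iv_k$, and $v_j=0$. Put $\beta_i=(\sigma_i-\sigma_j)/(\sigma_i+\sigma_j)$. The identity

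$$\frac1{\sigma_i+\sigma_k}-\frac{2\sigma_j}{(\sigma_i+\sigma_j)(\sigma_k+\sigma_j)}=\frac{\beta_i\beta_k}{\sigma_i+\sigma_k}$$

shows that the Schur complement of the pivot has entries

$$\frac{(\beta_iu_i)(\beta_ku_k)-v_iv_k}{\sigma_i+\sigma_k}.$$

It is again positive definite and of the form (3). Since $\beta_i^2\le1$, its $i$th diagonal entry is at most $\beta_i^2M_{ii}$. Eliminating all $j\ne i$ in turn gives

$$2\le\frac1{(M^{-1})_{ii}}\le2Q\prod_{j\ne i}\left(\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}\right)^2 .$$

The lemma follows on taking logarithms. □

Our small matrix is the positive definite matrix

$$L_0=\left(\frac1{q_i+q_j}\right),\qquad q_i=e^{i/\ell},\quad 1\le i\le\ell^2 .$$

Here $\sum_{j\ne i}G(q_i,q_j)\le2\ell\int_0^\infty g=\pi^2\ell/2$. Cauchy's determinant formula gives

$$(L_0^{-1})_{ii}=2q_i\exp\Big(2\sum_{j\ne i}G(q_i,q_j)\Big)\le2Q^{1+\pi^2}.$$

Taking the trace, we get $\|L_0^{-1}\|\le Q^{11}$.

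We now place $B=\lceil Q\rceil$ perturbed copies far apart. Let $r=B\ell^2$, so that $r\le Q^2$. Index the coordinates of $\mathbb R^r$ by pairs $(p,i)$ with $1\le p\le B$ and $1\le i\le\ell^2$. Let $\Omega$ be the box of triples $(x,y,e)$ with

$$|x_{pi}-(pQ^{20}-q_i)|\le Q^{-20},\qquad |y_{pi}-(pQ^{20}+q_i)|\le Q^{-20},\qquad 1\le e_{pi}\le2 .$$

On $\Omega$, all $2r$ nodes lie in $(0,Q^{22})$ and are at least $1/(2\ell)$ apart. Every $y$-node is at distance at least 1 from every $x$-node. The entries of $L-I_B\otimes L_0$ are at most $2Q^{-20}$ in modulus. Hence

$$\|L-I_B\otimes L_0\|\le2Q^{-18},\qquad\|L\|\le Q^2,\qquad\|L^{-1}\|\le Q^{12}.\tag{4}$$

In particular, if $d>0$ and both the $d_j$ and the singular values of $K$ are listed in decreasing order, then

$$Q^{-12}\le\sigma_j/d_j\le2Q^2 .\tag{5}$$

**Lemma 2** *Let $(x,y,e)\in\Omega$ and $d>0$. The singular values of $K$ can be divided into $B$ groups so that, within each group, $\sum_{j\ne i}G(\sigma_i,\sigma_j)\le\ell$ for every $i$.*

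**Proof:** Lemma 1 applies to each diagonal block of $K_0=E(I_B\otimes L_0)D$ and bounds the corresponding sums by $\ell/2$. Since $\coth(u/2)\ge2/u$, it also shows that the logarithms of the singular values of one block are at least $2Q^{-1/2}$ apart.

By (4), $K=(I+\Delta)K_0$ with $\|\Delta\|\le Q^{-6}$. So the logarithms of the ordered singular values of $K$ and $K_0$ differ by at most $2Q^{-6}$. Use this matching to form the groups. As $|g'(u)|\le1/u$, each sum changes by at most $4\ell^2Q^{-6}Q^{1/2}\le\ell/2$. □

## 3 Separation under All Column Scalings

Lemma 2 allows the $B$ groups to coincide. In this section we choose $(x,y,e)$ so as to prevent this for all $d$ at once. Put

$$\delta=Q^{-1000}.$$

The *gaps* of a nonsingular $r$-by-$r$ matrix are the $r-1$ numbers $\log(\sigma_j/\sigma_{j+1})$, with the singular values in decreasing order. We call the matrix *$t$-crowded* if at least $3r/4$ of its gaps are at most $t$. We first reduce to a bounded set of scalings.

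**Lemma 3** *Let $(x,y,e)\in\Omega$. If $ELD$ is $\delta$-crowded for some $d>0$, then $ELD'$ is $2\delta$-crowded for some $d'>0$ with $|\log d'_j|\le Q^5$ for all $j$.*

**Proof:** Permute the columns so that $d_1\ge\dots\ge d_r$. Let $\Gamma=\exp(Q^3)$, and define $d'$ by

$$d_1'=1,\qquad d'_{j+1}/d'_j=\max(d_{j+1}/d_j,\ \Gamma^{-1}).$$

Then $|\log d_j'|\le Q^5$.

Let $M=(EL)^T(EL)$, so that $\kappa(M)\le Q^{29}$ by (4). A superscript $(j)$ will denote the $j$th compound matrix. We have

$$\left(\frac{\sigma_1\cdots\sigma_j}{d_1\cdots d_j}\right)^2=\|D_jM^{(j)}D_j\|,\qquad D_j=\frac{D^{(j)}}{d_1\cdots d_j}.\tag{6}$$

The matrix $D_j$ is diagonal with first entry 1, and each diagonal entry is a product of nonnegative integer powers of the ratios $d_{i+1}/d_i$. When $d$ is replaced by $d'$, such an entry either is unchanged or is at most $\Gamma^{-1}$ both before and after. The norm in (6) therefore changes by at most $2\|M\|^j/\Gamma$. Both its values are at least $\lambda_{\min}(M)^j$, so its logarithm changes by at most $2\kappa(M)^r/\Gamma\le\exp(-Q^2)$.

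Consequently each $\log(\sigma_j/d_j)$ changes by at most $\exp(-Q^2)\le\delta/2$. If the $j$th gap of $ELD$ is at most $\delta$, then $d_j/d_{j+1}<\Gamma$ by (5), so this ratio is unchanged. The $j$th gap of $ELD'$ is then at most $2\delta$. □

Next we change variables from nodes and scalings to singular values. The formula is an analogue of the action-angle maps of Ruijsenaars [16]. The idea of obtaining level repulsion from such maps is due to Bogomolny, Giraud and Schmit [3], and repulsion for random matrices of low displacement rank is studied in [2]. We give a direct proof of the version we need.

Consider quintuples $(X,Y,K,e,d)$, where now $X,Y$ are any real symmetric $r$-by-$r$ matrices, $K$ is any real $r$-by-$r$ matrix, and $e,d\in\mathbb R^r$. Call a function $\Phi$ *invariant* if

$$\Phi(V^TXV,\,U^TYU,\,U^TKV,\,U^Te,\,V^Td)=\Phi(X,Y,K,e,d)$$

for all orthogonal $U,V$. Let $\mathcal U$ be the open set on which $X$ and $Y$ have no common eigenvalue and $K$ has distinct positive singular values.

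**Lemma 4** *Let $\Phi\ge0$ be an invariant Borel function that vanishes outside $\mathcal U$. Then*

$$\int\Phi(\operatorname{diag}x,\operatorname{diag}y,ELD,e,d)\,|\det L|\;\mathrm dx\,\mathrm dy\,\mathrm de\,\mathrm dd
=2^r\int\frac{\Phi(X,Y,\Sigma,e,d)}{\sigma_1\cdots\sigma_r}\;\mathrm d\sigma\,\mathrm d\xi\,\mathrm de\,\mathrm dd .\tag{7}$$

*Here $x,y$ range over increasing vectors, $\sigma_1>\dots>\sigma_r>0$, and $\xi,e,d\in\mathbb R^r$. On the right, $\Sigma=\operatorname{diag}\sigma$, and $X,Y$ are the unique symmetric matrices such that $Y\Sigma-\Sigma X=ed^T$ and $X$ has diagonal $\xi$.*

**Proof:** Both sides define Radon measures on the orbit space of $\mathcal U$. We may therefore assume that $\Phi$ is continuous with compact support in $\mathcal U$. Put $R=YK-KX-ed^T$. Let $I_\epsilon$ be the Lebesgue integral of $\Phi$ over the quintuples with $\|R\|_F\le\epsilon$, divided by the volume of the ball of radius $\epsilon$ in $\mathbb R^{r^2}$.

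We use the classical integration formulas for orthogonally invariant integrands [13, Theorems 2.1.14 and 3.2.17]. If $\omega$ is the volume of the orthogonal group, then $\mathrm dX=\prod_{i\le j}\mathrm dX_{ij}$ and $\mathrm dK$ may be replaced, respectively, by

$$2^{-r}\omega\prod_{i<j}(x_j-x_i)\,\mathrm dx\qquad\text{and}\qquad2^{-r}\omega^2\prod_{i<j}(\sigma_i^2-\sigma_j^2)\,\mathrm d\sigma .$$

First diagonalize $X$ and $Y$. The map $K\mapsto R$ then has Jacobian $\prod_{i,j}|y_i-x_j|$. By Cauchy's determinant formula and dominated convergence, $I_\epsilon$ tends to $4^{-r}\omega^2$ times the left side of (7) as $\epsilon\to0$.

Alternatively, reduce $K$ to $\Sigma$ and change variables from $(X,Y)$ to $(R,\xi)$. For $i<j$, the pair $(X_{ij},Y_{ij})$ is mapped, up to a translation, to

$$(\sigma_jY_{ij}-\sigma_iX_{ij},\ \sigma_iY_{ij}-\sigma_jX_{ij}),$$

with Jacobian $\sigma_i^2-\sigma_j^2$. The map $(X_{ii},Y_{ii})\mapsto(\xi_i,R_{ii})$ has Jacobian $\sigma_i$. Hence $I_\epsilon$ also tends to $2^{-r}\omega^2$ times the integral on the right side of (7). Equating the two limits proves the lemma. □

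The next proof is a count. Each small gap costs a factor of about $\delta^{3/2}$ in volume, while the freedom to choose $d$ recovers only $\delta^{-r}$.

**Lemma 5** *There is a triple $(x,y,e)\in\Omega$ such that $ELD$ is not $\delta$-crowded for any $d>0$.*

**Proof:** Let $\mu$ be the measure $\mathrm dx\,\mathrm dy\prod_i(\mathrm de_i/e_i)$, so that $\mu(\Omega)\ge Q^{-40r}$. Let $\Omega'$ be the compact set of triples in $\Omega$ for which $ELD$ is $2\delta$-crowded for some $d>0$ with all $|\log d_j|\le Q^5$. By Lemma 3, it suffices to show that $\mu(\Omega')<Q^{-40r}$.

Let $\Phi=1/|\det K|$ at those points of $\mathcal U$ where $K$ is $3\delta$-crowded and

$$\|X\|\le Q^{22},\qquad\|e\|\le Q^{13},\qquad\|K^{-T}d\|\le Q^{13},\qquad\max_j|\log\sigma_j|\le Q^6 .\tag{8}$$

Let $\Phi=0$ elsewhere. This function is invariant.

*The left side of (7).* Fix a triple in $\Omega'$ and a corresponding $d$. If each $\log d_j$ moves by at most $\delta/2$, then so does each $\log\sigma_j$. Hence $K$ is $3\delta$-crowded on a cube of volume $\delta^r$ in the variables $\log d_j$. On this cube (8) holds, by (4), (5) and the identity $K^{-T}d=E^{-1}L^{-T}(1,\dots,1)^T$.

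The singular values are distinct for almost all $d$. Indeed, the discriminant of $K^TK$ is a polynomial in $d$, and by (5) it is not identically zero. Also, fixed permutations put $x$ and $y$ in increasing order throughout $\Omega$. Since $|\det L|/|\det K|=\prod_j(e_jd_j)^{-1}$, the left side of (7) is at least $\delta^r\mu(\Omega')$.

*The right side of (7).* Substitute $d_j=\sigma_jb_j$. The right side becomes $2^r$ times the volume of the set where $\Phi\ne0$, in the variables $\log\sigma_j$, $\xi_j$ and $z_j=(e_j,b_j)\in\mathbb R^2$. By (8), $|\xi_j|\le Q^{22}$ and $|z_j|\le2Q^{13}$ on this set.

The equation $Y\Sigma-\Sigma X=ed^T$ says that $Y_{ij}=e_ib_j+(\sigma_i/\sigma_j)X_{ij}$. As $X$ and $Y$ are symmetric,

$$\det(z_i,z_j)=e_ib_j-e_jb_i=\left(\frac{\sigma_j}{\sigma_i}-\frac{\sigma_i}{\sigma_j}\right)X_{ij}.$$

Thus, whenever the $j$th gap is at most $3\delta$,

$$|\det(z_j,z_{j+1})|\le\eta:=\delta Q^{23}.\tag{9}$$

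Fix a set $J$ of $\lceil3r/4\rceil$ indices whose gaps are to be at most $3\delta$. There are at most $2^r$ choices. The variables $\log\sigma_j$ contribute at most $(3\delta)^{|J|}(2Q^6)^r$ to the volume, and the $\xi_j$ contribute at most $(2Q^{22})^r$. By (9), the $z_j$ contribute at most

$$\int_{\max_j|z_j|\le2Q^{13}}\ \prod_{j\in J}\left(\frac\eta{|\det(z_j,z_{j+1})|}\right)^{1/2}\mathrm dz\le\eta^{|J|/2}(44Q^{26})^r .$$

To verify this inequality, use polar coordinates. Each radial integral has the form $\int_0^{2Q^{13}}\rho^{1-t}\,\mathrm d\rho$ with $t\in\{0,\frac12,1\}$, and so is at most $4Q^{26}$. The angles can be integrated one after another, and each gives at most $\int_0^{2\pi}|\sin\theta|^{-1/2}\mathrm d\theta<11$.

Altogether, the right side of (7) is at most $Q^{66r}\delta^{9r/8}$. Therefore

$$\mu(\Omega')\le Q^{66r}\delta^{r/8}=Q^{-59r}<Q^{-40r}.\qquad\Box$$

From now on $(x,y,e)$ is a triple given by Lemma 5. We say that a finite set $\mathcal S\subset(0,\infty)$ is *$h$-spread* if

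$$\sum_{t\in\mathcal S,\ t\ne s}G(s,t)\le\frac{|\mathcal S|}h\qquad\text{for every }s\in\mathcal S .$$

**Lemma 6** *Let $d>0$, and let $\sigma_1,\dots,\sigma_r$ be the singular values of $ELD$. Suppose that $|\log\lambda_j-2\log\sigma_j|\le\delta/2$ for all $j$. Then the numbers $\lambda_j$ include a $(10^{-4}\ell)$-spread set with at least $r/4$ elements.*

**Proof:** By Lemma 5, more than $r/4-1$ gaps exceed $\delta$. So we can select at least $r/4$ singular values whose logarithms are more than $\delta$ apart.

Fix a selected $\sigma_i$ and one of the groups of Lemma 2. Among the selected members of that group which exceed $\sigma_i$, let $\tau$ be the smallest, if there is one. Then $G(\sigma_i,\tau)\le g(\delta)\le1001\ell$. Every other such member $\tau'$ satisfies $G(\sigma_i,\tau')\le G(\tau,\tau')$, and these terms sum to at most $\ell$. The same argument applies below $\sigma_i$. The sum of $G(\sigma_i,\sigma_j)$ over all selected $j\ne i$ is therefore at most

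$$2004B\ell\le\frac{10^4}\ell\cdot\frac r4 .$$

For selected $i\ne j$ we have

$$|\log(\lambda_i/\lambda_j)|\ge2|\log(\sigma_i/\sigma_j)|-\delta\ge|\log(\sigma_i/\sigma_j)|.$$

Hence $G(\lambda_i,\lambda_j)\le G(\sigma_i,\sigma_j)$, and the selected $\lambda_j$ form the required set. □

## 4 A Lower Bound on the Number of Iterations

In this section $A$, $A'$ and $P$ are arbitrary Hermitian positive definite matrices. We show that a large $h$-spread set of eigenvalues costs a number of steps exponential in $h$. The use of Lagrange weights to build a worst initial error follows Greenbaum [11].

**Lemma 7** *If the spectrum of $P^{-1}A$ contains an $h$-spread set with $M\ge2$ elements, then*

$$N(A,P)\ge p:=\big\lfloor\min(M/2,\ e^{h/200})\big\rfloor .$$

**Proof:** Let the set be $\lambda_1<\dots<\lambda_M$, and put $U=M/h$. Define

$$i_1=1,\qquad i_\nu=i_{\nu-1}+\lceil100U/\nu\rceil,\quad2\le\nu\le p .$$

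Then $i_p\le p+100U\log p\le M$, so we may put $t_\nu=\lambda_{i_\nu}$. We claim that

$$\sum_{\mu\ne\nu}G(t_\nu,t_\mu)\le\nu/12 .\tag{10}$$

For $\nu<\mu\le2\nu$, the term $G(t_\nu,t_\mu)$ is at most the average of $G(t_\nu,\lambda_j)$ over $i_{\mu-1}<j\le i_\mu$. For $\mu<\nu$, it is at most the average over $i_\mu\le j<i_{\mu+1}$. These ranges are disjoint, they omit $i_\nu$, and each has at least $50U/\nu$ elements. The terms with $\mu\le2\nu$ therefore sum to at most $\nu/50$.

Next, whenever $2\nu\le p$, we have $i_{2\nu}-i_\nu\ge50U$, and so $G(t_\nu,t_{2\nu})\le1/50$. Since $G(s,t)\ge2s/t$ for $s<t$, this gives $t_\nu/t_{2\nu}\le1/100$. By iteration, $t_\nu/t_\mu\le100^{-a}$ when $a\ge1$ and $2^a\nu<\mu\le2^{a+1}\nu$. For these $\mu$ we get $G(t_\nu,t_\mu)\le3\cdot100^{-a}$. The terms with $\mu>2\nu$ thus sum to at most $3\nu\sum_{a\ge1}50^{-a}=3\nu/49$. This proves (10).

Let $\gamma_\nu=\prod_{\mu\ne\nu}t_\mu/(t_\mu-t_\nu)$ be the Lagrange weights for extrapolation to 0. By (10),

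$$|\gamma_\nu|=\prod_{\mu\ne\nu}\frac{t_\mu}{t_\mu+t_\nu}\,e^{G(t_\nu,t_\mu)}\le2^{1-\nu}e^{\nu/12}.$$

Summing the geometric series gives $\gamma:=\sum_\nu|\gamma_\nu|<3$.

The matrix $P^{-1}A$ is self-adjoint in the $A$-inner product. Choose the right-hand side so that the initial error has squared components $|\gamma_\nu|/\gamma$ along $A$-orthonormal eigenvectors for the $t_\nu$, and no other components. Its $A$-norm is 1. After fewer than $p$ steps, the error is $\varphi(P^{-1}A)$ times the initial error, for a polynomial $\varphi$ with $\deg\varphi<p$ and $\varphi(0)=1$. By the Cauchy–Schwarz inequality,

$$1=\sum_\nu\gamma_\nu\varphi(t_\nu)\le\gamma\Big(\sum_\nu\frac{|\gamma_\nu|}\gamma|\varphi(t_\nu)|^2\Big)^{1/2}.$$

So the $A$-norm of the error is at least $1/\gamma>1/3$. □

In §6 we shall also need to allow perturbations of small rank and arbitrary size.

**Lemma 8** *Let $q$ be an integer with $\operatorname{rank}(A-A')<q$. If the spectrum of $P^{-1}A'$ contains an $h$-spread set with $M\ge2q$ elements, then that of $P^{-1}A$ contains an $(h/8)$-spread set with at least $M/(4q)$ elements.*

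**Proof:** Let $M'=\lfloor M/(2q)\rfloor\ge M/(4q)$. Divide the smallest $2qM'$ elements of the set into consecutive blocks $\mathcal S_1,\dots,\mathcal S_{2M'}$ of size $q$.

The eigenvectors of $P^{-1/2}A'P^{-1/2}$ belonging to $\mathcal S_{2a}$ span a space of dimension at least $q$. This space contains a unit vector $z$ annihilated by $P^{-1/2}(A-A')P^{-1/2}$. If the convex hull of $\mathcal S_{2a}$ is $[s-\rho,s+\rho]$, then $\|(P^{-1/2}AP^{-1/2}-sI)z\|\le\rho$. Hence this hull contains an eigenvalue $\tau_a$ of $P^{-1}A$.

For $b>a$, we have $G(\tau_a,\tau_b)\le G(\max\mathcal S_{2a},t)$ for all $t\in\mathcal S_{2b-1}$. For $b<a$, we have $G(\tau_a,\tau_b)\le G(\min\mathcal S_{2a},t)$ for all $t\in\mathcal S_{2b+1}$. Averaging over $t$ and summing over $b$ gives

$$\sum_{b\ne a}G(\tau_a,\tau_b)\le\frac{2M}{hq}\le\frac{8M'}h .\qquad\Box$$

## 5 A Circulant Stacked on a Skew-Circulant

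We now place the matrix $EL$ inside a Toeplitz least squares problem. Let

$$H=Q^{2100},\qquad n\ge H^2,\qquad w(u)=n^{-1/2}\big(e^{-2\pi\mathrm ipu/n}\big)_{p=0}^{n-1}.$$

The matrix $w(u)w(u)^*$ is Toeplitz, with entries of modulus $1/n$. It is circulant when $u$ is an integer and skew-circulant when $u-\frac12$ is an integer. Put

$$u_j=\lfloor Hx_j\rfloor,\qquad v_j=\lfloor Hy_j\rfloor+\tfrac12 .$$

These numbers are distinct and lie in $[0,H^2/4]$. Hence each of the matrices

$$F_0=[w(u_1),\dots,w(u_r)],\qquad F_1=[w(v_1),\dots,w(v_r)]$$

has orthonormal columns. Define

$$\Pi=F_0F_0^*,\qquad S=\pi HF_1EF_1^* .$$

Then $\Pi$ is a circulant orthogonal projection, and $S$ is a Hermitian skew-circulant with $\|S\|\le2\pi H$.

Summing a geometric series gives

$$w(v_i)^*w(u_j)=\frac1n\left(1+\mathrm i\cot\frac{\pi(v_i-u_j)}n\right).$$

Thus $\tilde L=-\mathrm i\pi HF_1^*F_0$ has entries

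$$\frac H{v_i-u_j}+O(H/n)=\frac1{y_i-x_j}+O(1/H),$$

with absolute implied constants. Together with (4), this yields

$$E\tilde L=(I+\Delta_0)EL,\qquad\|\Delta_0\|=O(Q^{14}/H),\qquad F_0^*S^2F_0=\tilde L^*E^2\tilde L\succeq Q^{-25}I .\tag{11}$$

The next lemma shows that a large circulant term on the other $n-r$ frequencies isolates this matrix, for all circulant preconditioners at once.

**Lemma 9** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently large $\ell$ and all $n\ge H^2$. Let*

$$A=W+S^2+\Delta+R$$

*be positive definite, where $W$, $\Delta$, $R$ are Hermitian, $W$ is circulant, and*

$$W\Pi=0,\qquad W\succeq H^3(I-\Pi),\qquad\|\Delta\|\le1/H,\qquad\operatorname{rank}R<\ell .$$

*Then $A-R\succeq Q^{-26}I$, and $N(A,P)\ge H^{c_0}$ for every Hermitian positive definite circulant $P$.*

**Proof:** Put $A'=A-R$ and $A_0=W+\Pi S^2\Pi$. By (11), $A_0\succeq Q^{-25}I$. For any vector $z$, write $z_1=\Pi z$ and $z_2=z-z_1$. Then

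$$\|Sz_1\|^2\le z^*A_0z,\qquad\|Sz_2\|^2\le4\pi^2H^2\|z_2\|^2\le\frac{40}H\,z^*A_0z .$$

It follows that

$$|z^*(A'-A_0)z|\le2\|Sz_1\|\|Sz_2\|+\|Sz_2\|^2+\frac{\|z\|^2}H\le O(H^{-1/2})\,z^*A_0z .\tag{12}$$

This proves the first assertion. By the minimax principle, (12) also shows that the ordered eigenvalues of $P^{-1}A'$ and $P^{-1}A_0$ agree up to factors $1+O(H^{-1/2})$, uniformly in $P$.

Since $P$ is circulant, $P^{-1/2}F_0=F_0D$ for a positive diagonal matrix $D$. The range of $F_0$ is invariant under $P^{-1/2}A_0P^{-1/2}$, which acts on it as $D\tilde L^*E^2\tilde LD$. Now $H^{-1/2}=Q^{-50}\delta$. So by (11) and (12), $P^{-1}A'$ has eigenvalues $\lambda_1,\dots,\lambda_r$ with

$$|\log\lambda_j-2\log\sigma_j(ELD)|\le\delta/2 .$$

Apply Lemma 6, and then Lemma 8 with $q=\ell$. The spectrum of $P^{-1}A$ contains an $h$-spread set with $h=\ell/(8\cdot10^4)$ and with at least $r/(16\ell)\ge Q$ elements. Lemma 7 gives $N(A,P)\ge\lfloor e^{h/200}\rfloor$. For large $\ell$, this is at least $H^{c_0}$ with $c_0=10^{-11}$. □

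**Theorem 1** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. For all $\kappa\ge\kappa_0$ and all $n\ge\kappa$, there is a complex matrix $T$ with $n$ columns and rank $n$ such that $\kappa(T)\le\kappa$ and*

$$N(T^*T,C^*C)\ge\kappa^c\qquad\text{for every nonsingular circulant }C .$$

*The matrix $T$ can be taken in either of two forms:*

*(a) an $n$-by-$n$ circulant stacked on an $n$-by-$n$ skew-circulant;*

*(b) a single $m$-by-$n$ Toeplitz matrix with $m\le\kappa n$.*

*In both cases $T^*T$ is a Hermitian positive definite Toeplitz matrix.*

**Proof:** Choose the largest $\ell$ with $H^7\le\kappa$. For large $\kappa$ we have $H\ge\kappa^{1/8}$. For (a), let

$$T=\begin{bmatrix}H^2(I-\Pi)\\ S\end{bmatrix},\qquad A=T^*T=H^4(I-\Pi)+S^2 .$$

The matrix $A$ is a circulant plus a skew-circulant, so it is Toeplitz. Lemma 9 applies with $\Delta=R=0$ and gives $N(A,C^*C)\ge\kappa^{c_0/8}$. It also gives $\kappa(A)\le2H^4Q^{26}$, so $\kappa(T)\le\kappa$.

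For (b), note that $A$ is a nonnegative combination of matrices $w(u)w(u)^*$. Its diagonals $a_p$ are therefore Fourier coefficients of a positive measure on the circle, and

$$\sum_{|p|<n}|a_p|\le H^4(1+2r)+8\pi^2H^2r\le H^5 .$$

Let $J=\lceil nH^6\rceil$. The corresponding Fejér mean of this measure is a nonnegative trigonometric polynomial of degree less than $J$, with coefficients $(1-|p|/J)a_p$ for $|p|<n$. By the Fejér–Riesz theorem, it equals $|\chi(e^{\mathrm i\theta})|^2$ for a polynomial $\chi$ of degree less than $J$.

Let $T$ be the $(n+J-1)$-by-$n$ Toeplitz matrix of convolution with the coefficients of $\chi$. It has at most $\kappa n$ rows, and

$$T^*T=T_n(|\chi|^2)=A+\Delta,\qquad\|\Delta\|\le\frac nJH^5\le\frac1H .$$

Lemma 9 gives the same two bounds as in (a). □

With $C=I$, the Chebyshev estimate gives $N(T^*T,I)\le\lceil\kappa\rceil$ whenever $\kappa(T)\le\kappa$. Thus, for $n\ge\kappa\ge\kappa_0$, the worst-case number of steps for Toeplitz least squares with the best circulant lies between $\kappa^c$ and $\lceil\kappa\rceil$. Moreover, every positive definite circulant has the form $C^*C$. So the lower bound $\kappa^c$ also holds for ordinary circulant PCG on Hermitian positive definite Toeplitz systems of condition number at most $\kappa^2$.

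## 6 Fixed Generating Functions

The entries in Theorem 1 depend on $n$. We now return to the setting (1) and meet every hypothesis of [4] except the absence of zeros. Write $\|f\|_{\mathcal W}$ for the sum of the moduli of the Fourier coefficients of $f$. The Wiener class consists of the functions for which this norm is finite. They are continuous, and $\|T_n(f)\|\le\|f\|_{\mathcal W}$.

**Theorem 2** *Let $f_3(\theta)=1-e^{\mathrm i\theta}$. There are complex functions $f_1,f_2$ in the Wiener class and an absolute constant $c>0$ such that the $3n$-by-$n$ matrices (1) have the following properties.*

*(a) They have rank $n$ for all $n$, and $\kappa(T)=O(n)$.*

*(b) For infinitely many $n$, which may be taken to be powers of 2, we have $N(T^*T,C^*C)\ge n^c$ for every nonsingular circulant $C$.*

**Proof:** The inverse of $T_n(f_3)$ is the lower triangular matrix of ones, whose norm is at most $n$. So (a) holds for any $f_1,f_2$ in the Wiener class. For (b), put $c=c_0/15$. We prove the following claim.

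*Let $\phi_1,\phi_2$ be trigonometric polynomials that vanish at $\theta=0$, and let $\eta>0$ and $n_0$ be given. Then there are trigonometric polynomials $\phi_1',\phi_2'$ that vanish at 0 and satisfy $\|\phi_j'-\phi_j\|_{\mathcal W}<\eta/2$, a power of two $n>n_0$, and a number $0<\eta'<\eta/2$, such that the bound in (b) holds at this $n$ whenever $\|f_j-\phi_j'\|_{\mathcal W}\le\eta'$ for $j=1,2$.*

Starting from $\phi_1=\phi_2=0$ and applying the claim repeatedly, we obtain nested closed balls of pairs of Wiener class functions, with radii tending to zero. Their common point $(f_1,f_2)$ satisfies (b).

To prove the claim, let $J$ bound the degrees of $\phi_1$ and $\phi_2$. As they vanish at 0, there is $\beta\ge1$ with $|\phi_j|\le\beta|f_3|$ everywhere. Take $\ell$ large in terms of $J,\beta,\eta,n_0$. Let $n$ be the power of 2 in $[H^{14},2H^{14})$, and put $\epsilon=H^{-3}$.

Choose trigonometric polynomials $\psi_1,\psi_2$ with

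$$T_n(\psi_1)=H^2(I-\Pi),\qquad T_n(\psi_2)=S .$$

This fixes their coefficients of index $|p|<n$. We choose the coefficient of index $n$ so that $\psi_j(0)=0$, and set all the others to zero. Then $\|\psi_j\|_{\mathcal W}=O(rH^2)$. Hence $\phi_j'=\phi_j+\epsilon\psi_j$ satisfies $\|\phi_j'-\phi_j\|_{\mathcal W}=O(r/H)<\eta/2$.

Let $T$ be the stack generated by $\phi_1',\phi_2',f_3$. Let $C_1,C_2,C_3$ be the circulants whose eigenvalues on $w(u)$, for integers $u$, are the values of $\phi_1,\phi_2,f_3$ at $2\pi u/n$. They differ from the corresponding Toeplitz matrices only in the corners. Thus $T$ differs from

$$T'=\begin{bmatrix}C_1+\epsilon H^2(I-\Pi)\\ C_2+\epsilon S\\ C_3\end{bmatrix}$$

by a matrix of rank at most $4J+1$. Expanding $T'^*T'$, we get

$$\epsilon^{-2}T^*T=W_1+S^2+\epsilon^{-1}(C_2^*S+SC_2)+R,\qquad\operatorname{rank}R\le8J+2<\ell .\tag{13}$$

Here $W_1$ is the positive semidefinite circulant that collects the terms of $\epsilon^{-2}T'^*T'$ not involving $S$.

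At every frequency, $|\phi_1+\epsilon H^2|+\beta|f_3|\ge\epsilon H^2$. So the eigenvalues of $W_1$ on the range of $I-\Pi$ are at least

$$\epsilon^{-2}\big(|\phi_1+\epsilon H^2|^2+|f_3|^2\big)\ge\frac{H^4}{1+\beta^2}\ge H^3 .$$

At the frequencies $2\pi u_j/n$, we have $|f_3|\le2\pi H^2/n$. Therefore

$$\|W_1\Pi\|\le3\beta^2\epsilon^{-2}(2\pi H^2/n)^2=O(\beta^2H^{-18}).$$

To bound the cross term, note that $C_3$ is the identity minus the cyclic shift. Treating the first coordinate separately, we find

$$\|C_3w(v_i)\|\le\frac{2\pi H^2}n+\frac2{\sqrt n}\le3H^{-7}.$$

Since $C_2C_2^*\preceq\beta^2C_3^*C_3$, it follows that

$$\epsilon^{-1}\|C_2^*S\|\le\beta H^3\|C_3S\|\le\beta H^3\cdot2\pi H\cdot3\sqrt r\,H^{-7}=O(\beta QH^{-3}).$$

Thus (13) has the form required in Lemma 9, with

$$W=W_1(I-\Pi),\qquad\Delta=W_1\Pi+\epsilon^{-1}(C_2^*S+SC_2),\qquad\|\Delta\|\le\frac1{2H}.$$

Finally, choose $\eta'<\eta/2$ so small that replacing $\phi_1',\phi_2'$ by any $f_1,f_2$ within distance $\eta'$ changes $\epsilon^{-2}T^*T$ by at most $1/(2H)$ in norm. Lemma 9 still applies, and $N$ is unaffected by the factor $\epsilon^{-2}$. We conclude that $N(T^*T,C^*C)\ge H^{c_0}\ge n^c$ for every nonsingular circulant $C$. □

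The block $T_n(f_3)$ is a first difference matrix, one of the regularization operators discussed in [4, §5], and $f_3$ has just one zero, which is simple. If any fixed positive constant is added to $f_3$, the zero disappears and this block becomes well-conditioned. The results of [4] then give a bounded number of steps for large $n$. Theorem 2 shows that the zero-free hypothesis there cannot simply be dropped, even if the preconditioner is redesigned within the circulants and $O(\log n)$ is relaxed to $n^{o(1)}$.

Our bounds concern PCG with one circulant preconditioner and a worst-case right-hand side. They do not apply to direct methods or to preconditioners that are not circulant. We have not determined the best exponent in Theorem 1, nor how smooth the functions in Theorem 2 can be.
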